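# Optimality of Forward-Only Training via Perfect Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-only optimizers treat a non-differentiable network as a black box, although its weights are usually available. Oracle lower bounds do not justify this choice, because a surrogate-gradient method looks inside the network. We show that for networks with hard routing, looking inside can be worth nothing.

Every Boolean circuit can be compiled into a polynomial-size mixture of experts whose forward pass reads a prescribed fraction $1/S$ of the weights. Any algorithm that reads as many weights as $k<S$ forward passes do is then *perfectly* simulated with $\lfloor kS/(S-k)\rfloor$ evaluations of the circuit. This number equals $k$ when $S>k^2+k$, and is at most $2k$ until half the network has been read. The algorithm may be adaptive and computationally unbounded, and no complexity assumption is made.

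We use this to determine the cost of training. For $d\gtrsim\varepsilon^{-4}$ parameters, finding an $\varepsilon$-stationary point of the Gaussian-smoothed loss that is not materially worse than the initial point costs $\Theta(\min\{S,\sqrt d/\varepsilon^4\})$ passes in the worst case, over all algorithms. One of two strategies is always optimal up to constants: read the whole network, or run a one-point evolution strategy.

## 1 Introduction

PolyStep (Le, 2026) trains networks with spikes, quantizers and argmax routers from loss values alone. The case for it rests on two beliefs. The first is that such networks admit no general substitute for backpropagation. The second, stated in the submitted version of that paper, is that a $T^{-1/2}$ rate for the squared smoothed gradient and a $\sqrt d$ dimension penalty are unavoidable.

The support offered for the second belief consists of oracle lower bounds for convex problems. These do not cover stationarity of discontinuous losses. They also cannot address the first belief. Straight-through estimators and surrogate gradients inspect weights and activations, so no oracle bound constrains them. For differentiable networks, such inspection saves a factor of $d$. Could a sufficiently clever backward pass do the same for hard networks?

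For hard routing we prove that it cannot, whatever the task. Our contributions are:

- **Perfect simulation** (Theorem 4.1). Every loss computed by a circuit has a routed implementation on which white-box access is exactly as powerful as forward evaluation.
- **Transfer of lower bounds** (Corollary 4.2). A task that needs $Q$ loss evaluations needs between $\frac12\min\{Q,S\}$ and $\min\{Q,S\}$ white-box passes, and exactly $Q$ when $S>Q^2$.
- **The complexity of training** (Theorem 4.6). We prove matching bounds of order $\sqrt d/\varepsilon^4$ for bounded discontinuous losses, and extend the lower bound to every white-box algorithm.

Section 2 covers earlier work, Section 3 gives the compiler, Section 4 states the results, and Section 5 discusses their scope. Full proofs are in Appendix A.

## 2 Background and Related Work

### 2.1 Gradient-Free Optimization

Smoothing gives a notion of stationarity for discontinuous functions (Ermoliev et al., 1995), and evolution strategies descend a Gaussian smoothing (Salimans et al., 2017). For bounded measurable losses, stationarity bounds appear in Miasojedow & Zakrzewski (2026) and, with a bias floor, in the revised version of Le (2026). Their evaluation counts grow at least linearly in $d$. Our upper bound uses the known principle that perturbation noise is charged to the trace of the Hessian (Malladi et al., 2023).

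Zeroth-order lower bounds are known for convex problems (Jamieson et al., 2012; Duchi et al., 2015; Kerger, 2026) and nonconvex ones (Xia & Yuan, 2026). All of them restrict the algorithm to an oracle.

### 2.2 Differentiating Non-Differentiable Models

A gradient costs a constant number of forward passes for rational programs (Baur & Strassen, 1983). Bolte et al. (2023) extend this to conservative gradients of locally Lipschitz programs. For hard operations, practice relies on biased surrogates (Bengio et al., 2013; Neftci et al., 2019). Arya et al. (2022) give an unbiased forward mode for discrete randomness, with a reverse mode that is biased in general.

White-box hardness results, such as NP-hardness of training (Blum & Rivest, 1992), are conditional. They do not compare white-box and forward-only cost.

### 2.3 Obfuscation and Moment Tables

Theorem 4.1 is a form of virtual black-box obfuscation. Such obfuscation is impossible against adversaries who read the whole program (Barak et al., 2012). The closest positive results we know are zero-knowledge proofs for verifiers with boundedly many queries (Kilian et al., 1997), and obfuscation from stateless hardware tokens under cryptographic assumptions (Goyal et al., 2010). A proof certifies one statement, and a token computes on hidden state. Our object is a passive table that can be evaluated on all inputs.

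Several ingredients are borrowed:

- Gate-by-gate masked evaluation follows the token constructions.
- Reducing a bounded-query functionality to inner products follows Agrawal et al. (2016).
- The storage steps use universal hashing (Carter & Wegman, 1979) and packed secret sharing (Franklin & Yung, 1992).
- Low-degree constraints on the moments of a sparse table, decoded by a Hankel matrix over a function field, come from the 2026 hardness proofs for lattice problems: OpenAI's reduction for the closest vector problem and Hair & Sahai (2026). See also Gao (2026).

We use the last device in dual form, to prove secrecy. Together with a differential constraint, it shows that reading $\ell$ cells per row exposes at most $\ell$ inputs.

## 3 Algorithm

### 3.1 Problem Formulation

A *routed network* consists of a public program and $M$ frozen integer weights. The weights are grouped into experts, and the experts into banks. The program uses affine maps, threshold units, the floor function and routing steps. A routing step picks one expert of a bank by argmax and applies its weight matrix. A bank may be reused at several depths.

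The input is a bit string $x$, which may encode quantized trainable parameters and data. A forward pass makes $R$ weight reads. We call $S=M/R$ the *sparsity*.

- A **white-box algorithm** knows the program, has unlimited computation and randomness, and reads weights adaptively. It has *cost* $k\in\mathbb N$ if it reads at most $kR$ distinct weights.
- A **forward-only algorithm** sees only the network's outputs on inputs of its choice.

Thus a forward pass followed by any backward pass through the same experts has cost one. Reading everything has cost $S$.

Let $C$ be a Boolean circuit with at most $G$ inputs and $G$ gates of fan-in two, the last $o$ of which are outputs. Only these counts are public. Set
$$H=GS^3,\qquad c=G+H,\qquad E=cS,\qquad \ell_*=cS^2,\qquad N=3\ell_* .$$
We work in $\mathbb F=\mathbb F_p$ for a prime $p$ fixed below. Gate $t$ is a polynomial $g_t$ of degree at most two in $x$ and the earlier gates.

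### 3.2 Core Compilation Steps

Each step uses fresh randomness.

**Step 1: Masked evaluation.** A *call* is a string $v=(\tau,x,h_1,\dots,h_G)\in\{0,1\}^b$. Here $\tau$ is a type written in binary, and each $h_t$ has $\lceil\log_2p\rceil$ bits and represents a residue $[h_t]\in\mathbb F$.

Draw mutually independent random functions $r_t(x,h_{<t})\in\mathbb F$ and $\rho_t(x,h),\sigma_s(x,h)\in\mathbb F^o$, for $t\le G$ and $0<s<H$. Each is $\ell_*$-wise independent and uniform. Put $\sigma_0=\sigma_H=0$ and $\omega_t=[h_t]-r_t(x,h_{<t})$, and let $\omega_{\rm out}$ list the last $o$ of the $\omega_t$. Define
$$O(t,x,h)=g_t(x,\omega_{<t})+r_t(x,h_{<t})\qquad(1\le t\le G),$$
$$O(G+s,x,h)=\sigma_s-\sigma_{s-1}+\mathbb 1[s=H]\Big(\omega_{\rm out}+\sum_t\rho_t\,\big(\omega_t-g_t(x,\omega_{<t})\big)\Big)\qquad(1\le s\le H).$$
Scalar answers are padded with zeros to lie in $\mathbb F^o$. Other types return zero.

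We realize each scalar random function, on a bit string $e$ of length at most $b$, as
$$\sum_{i=1}^{b\ell_*^2}\ \sum_{m<\ell_*}\xi_{i,m}\Big(\sum_a e_a\,i^{a-1}\Big)^m\tag{1}$$
with independent uniform $\xi_{i,m}\in\mathbb F$. For any $\ell_*$ distinct strings, some $i$ gives distinct inner sums, since each pair collides at fewer than $b$ values of $i$. The Vandermonde determinant then gives $\ell_*$-wise independence.

Each coordinate of $O$ is now a polynomial of degree at most four in public features of $v$: its bits, its type indicators, and the powers in (1). Take a straight-line program that computes all monomials of degree at most four in these features, and let $\phi(v)\in\mathbb F^n$ list its inputs and wires. Each coordinate of $O(v)$ equals $P(\phi(v))$ for a secret *linear* form $P$.

Let $\mathcal Q$ consist of the polynomials $z_i^2-z_i$ for the input bits and the program's gate equations, all of degree at most two. Over every extension of $\mathbb F$, the common zeros of $\mathcal Q$ are exactly the points $\phi(v)$.

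**Step 2: Moment table.** Put
$$D=(\ell_*+1)Nn,\qquad q=3\ell_*^2(D+1).$$
We require $p>\max\{q,b\ell_*^2\}$. Both quantities are $(GS\log p)^{O(1)}$, so a prime $p=(GS)^{O(1)}$ suffices.

Let $\mathcal P_i$ be the polynomials in $z_1,\dots,z_n$ over $\mathbb F$ of degree at most $i$. Write $y(X,z)=\sum_iz_iX^{i-1}$, and let a prime denote $d/dX$.

A *moment system* $\mu=(\mu_0,\dots,\mu_N)$ consists of linear maps from $\mathcal P_3$ to the polynomials in $\mathbb F[X]$ of degree at most $Nn$. Extended $\mathbb F[X]$-linearly, they must satisfy
$$\mu_{m+1}(u)=\mu_m(yu),\qquad \mu_m(u)'=m\,\mu_{m-1}(y'u),\qquad \mu_m(Q)=0\tag{2}$$
for all $u\in\mathcal P_2$, $Q\in\mathcal Q$ and indices in range. For $m=0$ the middle condition reads $\mu_0(u)'=0$. Moment systems form an $\mathbb F$-vector space $\mathcal M$. Every $z=\phi(v)$ gives one, namely $\mu_m(u)=y(X,z)^mu(z)$.

For $j=1,\dots,q$, choose $T_j(Y)=\sum_{m\le N}T_{j,m}Y^m$ with $T_{j,m}\in\mathcal P_3$, jointly uniformly subject to
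$$\langle\mu,T\rangle:=\sum_{j,m}\mu_m(T_{j,m})\big|_{X=j}=\mu_0(P)\big|_{X=1}\qquad\text{for all }\mu\in\mathcal M.\tag{3}$$
This is a linear system of polynomial size. One solution, denoted $T^P$, has $T_{1,0}=P$ and all other coefficients zero.

*Cell* $(j,a)$, for $a\in\mathbb F$, stores the cubic polynomial $T_j(a)$. Applying (3) to the moment system of $z=\phi(v)$ gives
$$P(z)=\sum_{j=1}^q T_j\big(y(j,z)\big)(z).\tag{4}$$
A call therefore needs one cell from each row $j$. We build $o$ independent tables, one for each coordinate of $O$, and concatenate their cells.

**Step 3: Routing.** Let $\mathcal H$ be the family of maps $\chi(a)=((\alpha a+\beta)\bmod p)\bmod E$, indexed by $\alpha\ne0$ and $\beta$ in $\mathbb F$. Two distinct addresses collide under at most a $1/E$ fraction of them (Carter & Wegman, 1979).

For each pair $(j,\chi)$, create a bank of $E$ experts. This gives $n_b=q|\mathcal H|$ banks. Split cell $(j,a)$ into $|\mathcal H|$ uniformly random additive shares, and give share $\chi$ to expert $\chi(a)$ of bank $(j,\chi)$. An expert has one slot for each $a$, and its unused slots are zero. Let $n_e$ be the number of symbols it holds.

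**Step 4: Weights.** Put $n_w=En_bn_e$ and take a prime $p'\in(n_w,2n_w]$. Regard an expert's symbols as a vector in $\mathbb F_{p'}^{n_e}$. Replace this vector by a uniformly random preimage under a fixed $n_e\times n_w$ Vandermonde matrix.

Then split each of the $n_w$ entries into $L$ uniformly random additive shares modulo $p'$. The resulting $n_w\times L$ array is the expert's weight matrix, and it is applied to the all-ones vector.

> **Algorithm 1: Forward pass of the compiled network**
>
> CALL$(v)$: set $z=\phi(v)$. For each $j$ and $\chi$, route to expert $\chi(y(j,z))$ of bank $(j,\chi)$ and decode it. Add the shares of each cell $(j,y(j,z))$ and return (4).
>
> 1. Set $h=0$. For $t=1,\dots,G$, let $h_t$ encode the first coordinate of CALL$(t,x,h)$.
> 2. Return $\sum_{s=1}^H$ CALL$(G+s,x,h)$.

After line 1, each $\omega_t$ is the true value of gate $t$, so line 2 returns $C(x)$. The pass makes $R=cn_bn_wL$ reads, and $M=En_bn_wL=SR$.

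Once the experts' row sums are reduced modulo $p'$, the remaining work is a threshold circuit of polynomial size independent of $L$. We take $L$ to be that size. A forward pass then takes $O(R)$ operations.

## 4 Theoretical Analysis

### 4.1 Perfect Simulation

**Theorem 4.1 (White-box access reduces to forward evaluation).** *Let $G,S\ge2$. The compiler runs in randomized polynomial time and outputs a routed network of sparsity $S$ that computes $C$ on every input. Its forward pass reads $R=(GS)^{O(1)}$ weights and takes $O(R)$ operations.*

*For every white-box algorithm $\mathcal A$ of cost $k<S$, there is a forward-only algorithm $\mathcal B$ making at most*
$$\Big\lfloor\frac{kS}{S-k}\Big\rfloor=k+\Big\lfloor\frac{k^2}{S-k}\Big\rfloor\tag{5}$$
*evaluations such that, for every $C$, the output of $\mathcal B$ on $C$ has the same law as the output of $\mathcal A$ on the compiled network. The latter law includes the compiler's randomness.*

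*Proof sketch.* Step 4 forces a reader to pay for whole experts, and Step 3 limits the cells that those experts reveal. Many rows then have at most $\ell\approx ckS/(S-k)$ revealed cells.

Anything learned from these cells corresponds to a moment system that is $\ell$-sparse on those rows. A Hankel argument writes all such systems as weighted sums over the same $\ell$ algebraic curves. The constraints (2) force the weights to be constant and the contributing curves to come from actual calls. Finally, Step 1 charges $H\approx c$ calls for each value of $C$. See Appendix A.1–A.3. □

### 4.2 Transfer of Lower Bounds

A *task* specifies the acceptable output laws for each circuit in a family with common public counts.

**Corollary 4.2 (Transfer).** *Let $Q$ be the least number of evaluations with which a forward-only algorithm solves a task. Let $k$ be the least cost with which a white-box algorithm solves it on the compiled networks. Then*
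$$\tfrac12\min\{Q,S\}\le\frac{QS}{Q+S}\le k\le\min\{Q,S\}.$$
*In particular, $k=Q$ if $S>Q^2$.*

*Proof.* A white-box algorithm can run the forward-only one, either directly or after reading every weight. Conversely, either $k\ge S$, or Theorem 4.1 gives $Q\le kS/(S-k)$. If $S>Q^2$, then $QS/(Q+S)>Q-1$. □

From now on the loss is a function $\mathcal L:\mathbb R^d\to[0,1]$ of the trainable parameters. Its smoothing is $F(\theta)=\mathbb E\,\mathcal L(\theta+Z)$ with $Z\sim\mathcal N(0,I)$, the radius being normalized to one.

**Corollary 4.3 (Surrogate gradients).** *For odd $d$ and $S\ge2$, there is a distribution on routed networks of sparsity $S$ and size $(dS)^{O(1)}$ on which every direction $\hat g$ computed at cost $k\le S/2$ satisfies $\mathbb E\cos^2\angle(\hat g,\nabla F(0))\le(4k+4)/d$.*

*Proof.* Compile $\mathcal L(\theta)=\mathbb 1[\langle w,\operatorname{sign}\theta\rangle<0]$ for uniform $w\in\{\pm1\}^d$. By symmetry, $\nabla F(0)$ is a negative multiple of $w$. With its coins fixed, the simulator outputs one of at most $2^{2k}$ unit vectors. By Hoeffding's inequality and a union bound, $\Pr[\langle w,\hat g\rangle^2>t]\le2^{2k+1}e^{-t/2}$. Integrating gives $\mathbb E\langle w,\hat g\rangle^2\le4k+4$. □

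An ideal hash module removes the need to charge for reading weights.

**Proposition 4.4 (All weights public).** *Suppose the program may call a uniformly random function $\mathsf H$ with values in $\mathbb F_{p'}$. There is a version of the network whose forward pass makes $M$ calls to $\mathsf H$, such that the simulation in Theorem 4.1 holds for algorithms that receive all $M$ weights for free and make at most $kM$ calls.*

*Proof.* Store weight $i$ masked by $\sum_{s\le S}\mathsf H(i,s)$. The stored array is uniform and independent of the true weights. At each position, the first $S-1$ distinct calls return fresh uniform values, and the last can be answered by reading the true weight. At most $kM/S=kR$ positions receive a last call. □

### 4.3 The Complexity of Training

A discontinuous loss can have plateaus of maximal loss, on which stationarity is worthless. We exclude them.

**Definition 4.5.** A point $\hat\theta$ is an *$\varepsilon$-solution* if $\|\nabla F(\hat\theta)\|\le\varepsilon$ and $F(\hat\theta)\le F(0)+1/10$.

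**Theorem 4.6 (Optimal training cost).** *There are absolute constants $c_1,C_1>0$ such that the following hold.*

*(a) For every measurable $\mathcal L:\mathbb R^d\to[0,1]$ and $\varepsilon\in(0,1)$, a one-point evolution strategy finds an $\varepsilon$-solution with probability at least $2/3$, using at most $C_1\sqrt d/\varepsilon^4$ evaluations.*

*(b) Let $\varepsilon\le c_1$, $d\ge C_1\varepsilon^{-4}$ and $S\ge2$. There is a distribution on routed networks with a common program, sparsity $S$, size $(dS)^{O(1)}$ and $\{0,1\}$-valued loss, on which every white-box algorithm of cost at most $c_1\min\{S,\sqrt d/\varepsilon^4\}$ finds an $\varepsilon$-solution with probability less than $1/2$.*

*Proof sketch.* Boundedness of $\mathcal L$ gives $|\Delta F|\le\sqrt d$, which permits steps of order $\varepsilon^2/\sqrt d$.

For (b), we hide a noisy ramp of slope $\Theta(\varepsilon)$ inside a ball. A solution must travel $\Omega(1/\varepsilon)$ along the hidden direction while keeping norm $O(d^{1/4})$. This takes $\Omega(\sqrt d/\varepsilon^2)$ bits about the direction, and each evaluation supplies $O(\varepsilon^2)$ bits. See Appendix A.4–A.5. □

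**Implication.** If $\mathcal L$ is also 1-Lipschitz and backpropagation is available, the proof of (a) with the estimator $\nabla\mathcal L(\theta+Z)$ gives $O(\varepsilon^{-4})$ passes. The extra factor $\sqrt d$ for hard networks cannot be recovered by any backward pass.

## 5 Discussion

**Limitations.** These are worst-case theorems. The compiled networks have frozen experts shared across depth and are larger than $C$ by a polynomial of high degree. They rule out a general method, but surrogates may still work well on natural architectures.

Sparsity is essential to the unconditional statement, since an algorithm of cost $S$ sees everything. The simulator is charged only for evaluations. Theorem 4.6(b) uses both the fixed smoothing radius and the value condition in Definition 4.5. The optimal method in Theorem 4.6(a) is an evolution strategy, and we make no optimality claim for PolyStep's softmax rule.

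**Future directions.** It remains open whether $R$ can be made nearly linear in $G$, and which structural conditions on a hard network restore a cheap backward pass.

## 6 Conclusion

For general hard-routed networks, an algorithm that reads at most half the weights gains at most a factor of two over forward evaluation. If its cost is well below $\sqrt S$, it gains nothing. Oracle lower bounds with small hard instances therefore bind every training method, and the resulting cost of training is $\Theta(\min\{S,\sqrt d/\varepsilon^4\})$ passes.

## A Proofs

### A.1 Leakage Maps

Each compilation step turns one table into another: values of $C$, then answers to calls, cells, experts and weights. Fix a family of sets of output positions that is closed under taking subsets. A step *leaks* $\Lambda$ on this family if:

- $\Lambda(A)$ is a set of input positions, depending only on $A$ and increasing with $A$;
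- the law of the output on $A$ is determined by the input on $\Lambda(A)$.

Since the steps use fresh randomness, leakage maps compose.

**Lemma A.1 (Adaptivity).** *Suppose the compiler leaks $\Lambda$ on sets of at most $kR$ weights, with $|\Lambda(A)|\le\kappa$. Then every algorithm of cost $k$ is perfectly simulated with $\kappa$ evaluations.*

*Proof.* Fix the algorithm's coins. Suppose it has read the positions $A$ and now requests $i$. The simulator evaluates $C$ on the new points of $\Lambda(A\cup\{i\})$. This determines the joint law of the weights on $A\cup\{i\}$. It samples weight $i$ from that law, conditioned on its earlier answers.

In a real run, a transcript occurs exactly when the weights on $A$ take its recorded values. The next answer therefore has the same conditional law in both runs. By monotonicity, every evaluated point lies in $\Lambda$ of the final set. □

**Lemma A.2 (Masked evaluation).** *On sets $A$ of at most $\ell_*$ calls, Step 1 leaks*
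$$\Lambda_1(A)=\{x:\text{for some }h,\ (G+s,x,h)\in A\text{ for all }1\le s\le H\},$$
*and $|\Lambda_1(A)|\le|A|/H$.*

*Proof.* A call uses each random function at no more than one argument. We may therefore assume that the functions are fully random.

Write $O_t(x,h_{<t})$ for the answer of type $t\le G$. It is $r_t$ plus a function of $r_1,\dots,r_{t-1}$. Hence $(r_t)\mapsto(O_t)$ is a bijection, and the $O_t$ are independent uniform functions, whatever $C$ is. Condition on them.

The discrepancies $\omega_t-g_t(x,\omega_{<t})=[h_t]-O_t(x,h_{<t})$ are then fixed. If they all vanish at $(x,h)$, induction on $t$ gives $\omega_{\rm out}=C(x)$, so the $H$ final answers sum to $C(x)$. Otherwise the $\rho_t$ make this sum uniform.

Given their sum, the $\sigma_s$ make the final answers uniform. In particular, any proper subset of them is uniform. They are independent across pairs $(x,h)$. So $C(x)$ affects the law on $A$ only if $x\in\Lambda_1(A)$. □

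### A.2 Secrecy of the Moment Table

For a set $A$ of cells, let $A_j=\{a:(j,a)\in A\}$. Fix $1\le\ell\le\ell_*$, and call row $j$ *light* if $|A_j|\le\ell$.

**Lemma A.3.** *On sets of cells with more than $D$ light rows, Step 2 leaks a map $\Lambda_2$ with $|\Lambda_2(A)|\le\ell$.*

*Proof.* The map we construct depends only on $A$, so it suffices to treat one coordinate of $O$.

**(1) Duality.** Let $V_A$ be the space of tables $T$ whose cells in $A$ vanish. Let $\mathcal M_A$ be the space of moment systems annihilating $V_A$.

The table is uniform on $T^P+\mathcal M^\perp$. Two secrets with difference $P$ therefore give the same law on $A$ whenever $T^P\in\mathcal M^\perp+V_A$. By linear duality, this holds if $\langle\mu,T^P\rangle=0$ for all $\mu\in\mathcal M_A$. It is thus enough to find $\Lambda_2(A)$ such that, for $P\in\mathcal P_1$,
$$P(\phi(v))=0\ \text{ for all }v\in\Lambda_2(A)\quad\Longrightarrow\quad\mu_0(P)=0\ \text{ for all }\mu\in\mathcal M_A.\tag{6}$$

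**(2) Sparsity on light rows.** Let $\mu\in\mathcal M_A$ and $u\in\mathcal P_3$, and let $j$ be light. Suppose $f(Y)=\sum_{m\le N}f_mY^m$ vanishes on $A_j$. The table with $T_j=f(Y)u$ and all other rows zero lies in $V_A$, so $\sum_mf_m\,\mu_m(u)|_{X=j}=0$. This functional of $f$ is therefore a combination of evaluations at the points of $A_j$:
$$\mu_m(u)\big|_{X=j}=\sum_{a\in A_j}\lambda_{j,a}(\mu,u)\,a^m\qquad(0\le m\le N).\tag{7}$$
Here and below $0^0=1$. Let $A_j^+$ be the set of $a$ for which $\lambda_{j,a}$ is not identically zero.

**(3) A common recurrence.** Form the matrix $B(X)$ with entries $\mu_{m+i}(u)$. Its rows are indexed by $\mu\in\mathcal M_A$, $u\in\mathcal P_3$ and $0\le m\le2\ell$, and its columns by $0\le i\le\ell$. Identify coefficient vectors with polynomials in $Y$ of degree at most $\ell$.

By (7) and the Vandermonde determinant, for light $j$ the kernel of $B(j)$ consists exactly of the polynomials vanishing on $A_j^+$. This kernel is nonzero. Every minor of order $\ell+1$ thus has degree at most $D$ and more than $D$ zeros, so it vanishes identically.

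Let $\pi\in\mathbb F(X)[Y]$ be monic of least degree $r\le\ell$ in the kernel of $B(X)$. If $r=0$, then $\mu_m(u)=0$ for all $m\le2\ell$, and we take $\Lambda_2(A)=\emptyset$.

Otherwise the first $r$ columns have a nonzero minor of order $r$. Its degree is at most $D$, so it is nonzero at some light $j$. By Cramer's rule, $\pi$ has no pole at $j$. Its specialization lies in $\ker B(j)$, and no nonzero polynomial of smaller degree does. The specialization therefore equals $\prod_{a\in A_j^+}(Y-a)$.

Hence $\pi$ has nonzero discriminant. It has distinct roots $\eta_1,\dots,\eta_r$ in a separable extension $\mathbb K$ of $\mathbb F(X)$. Solving the recurrence gives
$$\mu_m(u)=\sum_{s=1}^r\beta_s(\mu,u)\,\eta_s^m\qquad(0\le m\le2\ell),\tag{8}$$
with unique coefficients $\beta_s(\mu,u)\in\mathbb K$ that are linear in $u$. We extend them $\mathbb F[X]$-linearly and omit $\mu$ when it is clear.

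**(4) The coefficients are constant.** By separability, $d/dX$ extends to a derivation of $\mathbb K$. Call an element *constant* if its derivative is zero. The constants form a field.

For $u\in\mathcal P_2$, differentiate (8) and use the middle condition of (2):
$$\sum_s\beta_s(u)'\,\eta_s^m+\sum_s\big(\beta_s(u)\eta_s'-\beta_s(y'u)\big)\,m\eta_s^{m-1}=0\qquad(0\le m\le2\ell).$$
Values and first derivatives at $r$ distinct points are independent functionals on polynomials of degree less than $2r$, in any characteristic. So $\beta_s(u)$ is constant for every $u\in\mathcal P_2$.

Likewise, the first condition of (2) and the Vandermonde determinant give
$$\eta_s\,\beta_s(u)=\beta_s(yu)=\sum_{i=1}^nX^{i-1}\beta_s(z_iu)\qquad(u\in\mathcal P_2).\tag{9}$$

**(5) The roots are calls.** Call $s$ *active* if $\beta_s(\mu,u)\ne0$ for some $\mu\in\mathcal M_A$ and $u\in\mathcal P_1$. For active $s$, dividing (9) by that coefficient shows that $\eta_s=y(X,\zeta_s)$ for a vector $\zeta_s$ of constants.

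Since $n<p$, repeated differentiation shows that $1,X,\dots,X^{n-1}$ are independent over the constants. Comparing coefficients in (9) yields $\beta_s(\mu,z_iu)=\zeta_{s,i}\,\beta_s(\mu,u)$ for all $\mu\in\mathcal M_A$ and $u\in\mathcal P_1$. Consequently
$$\beta_s(\mu,u)=u(\zeta_s)\,\beta_s(\mu,1)\qquad(u\in\mathcal P_2),$$
and $\beta_s(\mu,1)\ne0$ for some $\mu$.

For $Q\in\mathcal Q$, the last condition of (2) gives $\beta_s(\mu,Q)=0$. Hence $Q(\zeta_s)=0$ for all $Q\in\mathcal Q$, so $\zeta_s=\phi(v_s)$ for a call $v_s$. Let $\Lambda_2(A)=\{v_s:s\text{ active}\}$. For $P\in\mathcal P_1$, equation (8) at $m=0$ reads
$$\mu_0(P)=\sum_{s\text{ active}}\beta_s(\mu,1)\,P(\phi(v_s)),$$
which proves (6).

**(6) Monotonicity.** Work in an algebraic closure of $\mathbb F(X)$. By the Vandermonde determinant, the sequence $(\mu_m(1))_{m\le2\ell}$ has only one representation as a combination of at most $\ell$ distinct geometric sequences with nonzero coefficients. Its ratios therefore depend on $\mu$ alone.

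By part (5), $v\in\Lambda_2(A)$ exactly when $y(X,\phi(v))$ is such a ratio for some $\mu\in\mathcal M_A$. Since $\mathcal M_A$ increases with $A$, so does $\Lambda_2(A)$. □

### A.3 Proof of Theorem 4.1

Correctness and size were checked in Section 3.2. The case $k=0$ is trivial. For $1\le k<S$, put
$$K=kc<E,\qquad \ell=\Big\lfloor\frac{KE}{E-K}\Big\rfloor=\Big\lfloor\frac{ckS}{S-k}\Big\rfloor\le\ell_* .$$
Consider any set of at most $kR=Kn_bn_wL$ weights.

**From weights to experts.** Any proper subset of additive shares is uniform, so at most $Kn_bn_w$ entries of the Vandermonde preimages are leaked. Any $n_e$ columns of the Vandermonde matrix are independent, so any $n_w-n_e$ entries of one preimage are uniform.

An expert is thus leaked only if more than $n_w-n_e$ of its entries are. Leaking $Kn_b+1$ experts would require
$$(Kn_b+1)(n_w-n_e+1)\le Kn_bn_w,$$
that is, $n_w\le(Kn_b+1)(n_e-1)$. This contradicts $n_w=En_bn_e$. So at most $Kn_b$ experts are leaked.

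**From experts to cells.** A cell is leaked only if every expert holding one of its shares is. Suppose row $j$ has $\nu\ge1$ leaked cells, and let $k_j$ be the average number of leaked experts in its banks.

On average over $\chi$, at most $\nu+\nu^2/E$ ordered pairs of these cells collide, counting equal pairs. The Cauchy–Schwarz and Jensen inequalities give
$$k_j\ge\frac{\nu^2}{\nu+\nu^2/E}=\frac{\nu E}{E+\nu}.$$
The integer $(\ell+1)(E-K)-KE$ is positive. Hence $\nu\ge\ell+1$ implies $k_j\ge K+1/(E+\ell+1)$. Since the $k_j$ average at most $K$, the fraction of light rows is at least
$$\frac1{K(E+\ell+1)+1}\ge\frac1{3\ell_*^2}.$$
There are therefore at least $D+1$ light rows.

**From cells to inputs.** By Lemma A.3, at most $\ell$ calls are leaked. By Lemma A.2, the number of leaked inputs is at most
$$\frac\ell H\le\Big(1+\frac1{S^3}\Big)\frac{kS}{S-k}<\frac{kS}{S-k}+\frac1S .$$
The least integer above $kS/(S-k)$ exceeds it by at least $1/(S-k)>1/S$. So the number of leaked inputs is at most (5). Every leakage map used here is monotone, and Lemma A.1 completes the proof. □

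### A.4 Proof of Theorem 4.6(a)

Let $\alpha=10^{-5}$, $\eta=\alpha\varepsilon^2/\sqrt d$ and $T=\lceil20/(\eta\varepsilon^2)\rceil$. Start from $\theta_0=0$. At step $t$, draw $Z_t\sim\mathcal N(0,I)$ and $\xi_t\sim\mathrm{Bernoulli}(\mathcal L(\theta_t+Z_t))$, and set
$$\theta_{t+1}=\theta_t-\eta\,\xi_tZ_t .$$
Output a uniformly chosen iterate among $\theta_0,\dots,\theta_{T-1}$.

Differentiating the Gaussian density gives $\nabla F=\mathbb E[\mathcal L(\theta+Z)Z]$ and $\nabla^2F=\mathbb E[(\mathcal L(\theta+Z)-\frac12)(ZZ^\top-I)]$. By Cauchy–Schwarz, $\|\nabla^2F\|_{\rm op}\le1$ and $|\Delta F|\le\sqrt d$.

Consider the remainder
$$e(Z)=F(\theta-\eta Z)-F(\theta)+\eta\langle\nabla F(\theta),Z\rangle .$$
The heat equation gives $|\mathbb E\,e|\le\eta^2\sqrt d/2$. The Gaussian Poincaré inequality gives $\operatorname{Var}e\le\mathbb E\|\nabla e\|^2\le\eta^4d$. Hence $\|e\|_{L^2}\le B:=2\eta^2\sqrt d$. Our choices ensure $TB\le80\alpha\le1/20$ and $\eta,B\le\alpha$.

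Write $g_t=\nabla F(\theta_t)$. Since $\xi_t\in\{0,1\}$,
$$F(\theta_{t+1})-F(\theta_t)=\xi_t\big(-\eta\langle g_t,Z_t\rangle+e(Z_t)\big).$$
This increment has conditional mean at most $-\eta\|g_t\|^2+B$ and conditional second moment at most $2\eta^2\|g_t\|^2+2B^2$.

Summing the means gives $\eta\sum_{t<T}\mathbb E\|g_t\|^2\le21/20$. By Markov's inequality, the output has gradient norm above $\varepsilon$ with probability at most $0.06$.

The accumulated drift of $F(\theta_t)$ is at most $TB\le1/20$. Its martingale part has second moment at most $2.1\eta+2TB^2\le4\alpha$, so at the output index it exceeds $1/20$ with probability at most $1600\alpha<0.02$. Both conditions of Definition 4.5 thus hold with probability above $2/3$. □

### A.5 Proof of Theorem 4.6(b)

Throughout, $c_1$ is small enough and $C_1$ large enough. Let $\gamma=40\varepsilon$ and $\varrho^2=d+10\sqrt d\le2d$. Let $a(s)$ be $\gamma s$ clipped to $[-\frac14,\frac14]$. For uniform $w\in\{\pm1\}^d$ and $u=w/\sqrt d$, define
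$$f_w(\theta)=\begin{cases}\frac12-a(\langle u,\theta\rangle),&\|\theta\|\le\varrho,\\ 1,&\text{otherwise.}\end{cases}$$
Let $F_w$ be its smoothing. Since $a$ is odd, Chebyshev's inequality gives $F_w(0)\le0.51$.

**(1) Solutions correlate with $w$.** Suppose $F_w(\theta)\le0.7$ and $\|\nabla F_w(\theta)\|\le2\varepsilon$. Then $\Pr[\|\theta+Z\|\le\varrho]\ge0.3$. The variable $\|\theta+Z\|^2$ has mean $d+\|\theta\|^2$ and variance $2d+4\|\theta\|^2$. Chebyshev's inequality therefore forces $\|\theta\|^2\le20\sqrt d$.

Write $\|\theta+Z\|^2=s^2+W$, where $s=\langle u,\theta+Z\rangle$ and $W$ is independent of $s$. The variable $W$ is a $\chi^2_{d-2}$ variable plus an independent term, so its density is $O(d^{-1/2})$. Thus $\Gamma(s)=\Pr[W\le\varrho^2-s^2]$ satisfies $|\Gamma'(s)|=O(|s|/\sqrt d)$. Also $\mathbb E\,\Gamma(s)\ge0.3$.

We have $F_w(\theta)=1-\mathbb E[\Gamma(s)(\frac12+a(s))]$, and moving $\theta$ along $u$ shifts only $s$. So
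$$-\partial_uF_w(\theta)=\mathbb E[\Gamma(s)a'(s)]+\mathbb E\big[\Gamma'(s)\big(\tfrac12+a(s)\big)\big].$$

Assume $|\langle u,\theta\rangle|\le1/(8\gamma)$. Then $a'(s)=\gamma$ except with probability $64\gamma^2\le0.1$, so the first term is at least $0.2\gamma=8\varepsilon$. The second has absolute value $O(1/(\varepsilon\sqrt d))\le\varepsilon$. This contradicts the gradient bound. Hence $|\langle u,\theta\rangle|>1/(8\gamma)$, and
$$\Big\langle w,\frac{\theta}{\|\theta\|}\Big\rangle^2\ge J:=\frac{\sqrt d}{1280\gamma^2}.\tag{10}$$

**(2) Information per evaluation.** Consider an ideal oracle that answers each new query $x$ with an independent $\mathrm{Bernoulli}(f_w(x))$ bit. Fix the coins of an algorithm making $\kappa$ queries. Let $Y$ be its transcript, with law $P_w$, and let $w^i$ be $w$ with coordinate $i$ flipped.

Independence of the coordinates and convexity of relative entropy give
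$$I(w;Y)\le\sum_iI(w_i;Y\mid w_{-i})\le\sum_i\mathbb E_w\,\mathrm{KL}(P_w\,\|\,P_{w^i}).$$
Queries outside the ball contribute nothing. Inside it, the two means lie in $[\frac14,\frac34]$ and differ by at most $2\gamma|x_i|/\sqrt d$. Their divergence is at most $24\gamma^2x_i^2/d$. Using the chain rule and summing over $i$ gives $I(w;Y)\le48\gamma^2\kappa$.

If $Y$ were independent of $w$, the output would satisfy (10) with probability at most $2e^{-J/2}$, by Hoeffding's inequality. By data processing, its actual probability is at most
$$\frac{48\gamma^2\kappa+\ln2}{J/2-\ln2}.$$
This is at most $0.1$ for $\kappa=\lfloor c_2\sqrt d/\varepsilon^4\rfloor$, where $c_2>0$ is a small absolute constant. Note that $\kappa\le d^{3/2}$.

**(3) A small circuit.** Let $\delta=d^{-\Theta(1)}$ be a sufficiently small power of two. Let $[\theta]$ denote $\theta$ rounded to $\delta\mathbb Z^d$ and clipped to $[-d,d]^d$.

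Let $U$ be a $(\kappa+2)$-wise independent function on this grid, uniform on $\delta\mathbb Z\cap[0,1)$. A random polynomial of degree at most $\kappa+1$ over a large binary field provides one. Let $\tilde f_w$ compute $f_w$ on the grid to accuracy $\delta$, and exactly outside the ball. Define
$$\mathcal L(\theta)=\mathbb 1\big[U([\theta])<\tilde f_w([\theta])\big].$$
This is a circuit of size $d^{O(1)}$ in the bits of $[\theta]$. With $\kappa$ queries, the joint law of $w$ and the transcript is within total variation $2\kappa\delta$ of the ideal one.

It remains to compare the smoothing $F$ of $\mathcal L$ with $F_w$, at $\theta=0$ and at the output $\theta=\hat\theta$. The vector of errors in value and gradient is $\mathbb E_Z[(\mathcal L-f_w)(\theta+Z)\,(1,Z)]$. Let $\bar{\mathcal L}=\mathbb E_U\mathcal L$, and split $\mathcal L-f_w$ into two parts.

*Rounding.* We have $|\bar{\mathcal L}-f_w|\le3\delta\sqrt d$, except within distance $\delta\sqrt d$ of the sphere of radius $\varrho$. By the density bound in (1), that shell has Gaussian mass $O(\delta\sqrt d)$ for every centre $\theta$. By Bessel's inequality, this part contributes $d^{O(1)}\sqrt\delta$.

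*Noise.* The function $\mathcal L-\bar{\mathcal L}$ is constant on each grid cell. It vanishes except on cubes of side $\delta$, each of Gaussian mass at most $\delta$. For such a cube $I$, let $m_I=\mathbb E[(1,Z)\mathbb 1\{\theta+Z\in I\}]$. Cauchy–Schwarz gives $\sum_I\|m_I\|^2\le\delta(1+d)$.

The queried cubes thus contribute at most $\sqrt{\kappa\delta(1+d)}$. Now condition on $w$ and the queried values of $U$, which fixes $\hat\theta$. The other values of $U$ remain uniform and pairwise independent, so their contribution has mean square at most $\delta(1+d)$.

For small enough $\delta$, both error vectors therefore have norm at most $\varepsilon$ with probability at least $0.99$. On that event, an $\varepsilon$-solution has $F_w(\hat\theta)\le0.61+2\varepsilon\le0.7$ and $\|\nabla F_w(\hat\theta)\|\le2\varepsilon$, so it satisfies (10). A forward-only algorithm with $\kappa$ evaluations thus succeeds with probability at most $0.11+2\kappa\delta<1/2$.

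**(4) Transfer.** Compile this random circuit with sparsity $S$, and place the quantizer in the public program. By Theorem 4.1, an algorithm of cost $k\le\frac12\min\{S,\kappa\}$ is perfectly simulated with at most $2k\le\kappa$ evaluations. It too succeeds with probability less than $1/2$. □
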